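# Exceptional Subclasses and the Limits of Ceteris Paribum Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan [1994] extends System $Z^+$ with *cp-conditions* between pairs of worlds, so that the least admissible belief ranking will sanction inheritance across exceptional subclasses. We determine how far this method can go. We consider all conditions that depend only on the strengths of the defaults and on how $k$ worlds verify or falsify them. If each condition constrains only two ranks, or is closed under mixtures of rankings, then a least admissible ranking must fail to inherit on an explicit database of $2k+2$ defaults. Tan's conditions are of both kinds, with $k=2$. The bound is exact in terms of a parameter of the database that we call its width. We also show that a single summation condition on three worlds escapes the bound. It implies the cp-conditions, preserves consistency, and has a least admissible ranking that satisfies conditional syntax splitting.

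## 1 Introduction

System $Z^+$ [Goldszmidt and Pearl, 1991] reads each normality default as a constraint on belief rankings and reasons with the least ranking that meets the constraints. It is well known that one exception can then disable unrelated defaults: penguins, which do not fly, do not inherit wings from birds. Tan [1994] proposed a repair that keeps this design. He adds constraints between two worlds, determined by the defaults that the two worlds verify and falsify. He proves that they preserve consistency and are closed under minimization, so a least ranking $\bar\kappa$ still exists. In $\bar\kappa$, penguins have wings.

The repair is incomplete. Take the defaults $b\to f$, $p\to\neg f$, $p\to b$ about one animal, and a copy of them on fresh atoms about another. On learning that the second animal is a flying penguin and a bird, $\bar\kappa$ no longer concludes that the first, if a penguin, does not fly. It is natural to look for better conditions. One might relate more pairs of worlds, change the gaps, or let a condition consult further worlds before it applies.

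In this paper we prove that no such change is enough, as long as a condition sees only the strengths of the defaults and their status in a bounded number of worlds. For every $k\ge2$ there is one database that defeats all such conditions on $k$ worlds that constrain two ranks at a time. The same database defeats all those that are closed under mixtures, however many of the $k$ ranks they constrain. We give a matching upper bound. We then show what does work: a condition that bounds one rank from below by the *sum* of two others. Three is therefore the least number of worlds with which conditions of Tan's kind yield a least ranking that inherits on every consistent database.

Section 2 reviews Tan's system and defines inheritance. Section 3 gives the lower bounds and the matching upper bound, and section 4 the summation condition. Section 5 discusses related systems. Proofs are in the appendix.

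## 2 System $Z^+$ and CP-Conditions

Let $\Omega$ be the set of worlds over finitely many atoms. A database $\Delta$ consists of $n\ge1$ defaults $d=\varphi\xrightarrow{\delta_d}\psi$, with integer strengths $\delta_d\ge0$. An omitted strength is 0. The *status* of $d$ in a world $\omega$ is V (verified) if $\omega\models\varphi\wedge\psi$, F (falsified) if $\omega\models\varphi\wedge\neg\psi$, and N otherwise. We write $V(\omega)$ and $F(\omega)$ for the sets of defaults that $\omega$ verifies and falsifies.

A *belief ranking* is a function $\kappa:\Omega\to\mathbb N$ that takes the value 0. The rank of a formula is the least rank of its models, or $\infty$ if it has none. We write $\varphi\models_\kappa\psi$ if $\kappa(\varphi\wedge\psi)<\kappa(\varphi\wedge\neg\psi)$ or $\varphi$ is unsatisfiable.

**Definition 1 (Admissibility)** *A ranking $\kappa$ is **admissible** if $\kappa(\varphi\wedge\neg\psi)>\kappa(\varphi\wedge\psi)+\delta$ for each $\varphi\xrightarrow{\delta}\psi$ in $\Delta$. A database with such a ranking is **consistent**. An admissible $\kappa$ is **cp-admissible** if*
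$$\kappa(\nu)>\kappa(\omega)+\max_{d\in S}\delta_d$$
*whenever $\emptyset\ne S\subseteq V(\omega)\cap F(\nu)$ and every default outside $S$ has the same status in $\omega$ and $\nu$.*

These last inequalities are Tan's cp-conditions, and $\bar\kappa$ is the least cp-admissible ranking. Throughout, "least" means pointwise least.

We measure inheritance by a weak test: a default must survive information about a wholly separate part of the database.

**Definition 2 (Inheritance)** *A ranking $\kappa$ **inherits** on $\Delta$ if the following holds for every partition of the atoms into sets $X,Y$ such that each default is written over $X$ or over $Y$. For each $\varphi\xrightarrow{\delta}\psi$ in $\Delta$ over $X$ and each satisfiable $\chi$ over $Y$, we have $\varphi\wedge\chi\models_\kappa\psi$.*

Let us check the example of the introduction. In one copy, the only cp-conditions put $b\bar p\bar f$ above $b\bar pf$ and $\bar bpf$ above $\bar bp\bar f$. For a world of the doubled database, let $h$ count the copies in which it equals $b\bar p\bar f$ or $\bar bpf$. Let $\kappa^+$ be the least admissible ranking. Along any cp-condition $h$ increases and $\kappa^+$ does not decrease. Each default also has a $\kappa^+$-lowest verifying world with $h=0$. So $\kappa^++h$ is cp-admissible, and $\bar\kappa(bpf\,b'p'f')\le2$. But every model of $b'p'f'$ has $\kappa^+$-rank 2. Hence $p\wedge b'p'f'\not\models_{\bar\kappa}\neg f$.

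## 3 Local Admissibility

To decide whether a cp-condition holds between two worlds, one needs only the strength of each default and its status in the two worlds. We now allow any condition that uses information of this kind.

**Definition 3 (Schemes)** *The **table** of a tuple $(\omega_1,\dots,\omega_k)$ of worlds is the multiset with one row for each default, listing its strength and its status in $\omega_1,\dots,\omega_k$. A **$k$-world scheme** $\mathcal C$ assigns to every table a set of allowed vectors in $\mathbb N^k$. A function $\kappa$ **satisfies** $\mathcal C$ if, for every $k$-tuple (repetitions included), $(\kappa(\omega_1),\dots,\kappa(\omega_k))$ is allowed by the table of the tuple. An admissible ranking that satisfies $\mathcal C$ is **$\mathcal C$-admissible**.*

The assignment is arbitrary and need not be computable. Rows do not carry the names, formulas or $Z^+$ priorities of the defaults.

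**Definition 4 (Pairwise and Mixture-Closed Schemes)** *A scheme is **pairwise** if membership in each allowed set depends only on the first two coordinates. It is **mixture-closed** if each allowed set that contains $r$ and $r'$ also contains the coordinatewise minimum $\min(r,r'+t)$, for every integer $t\ge0$.*

A pairwise scheme may impose any relation on two ranks, and may use the other $k-2$ worlds to choose the relation.

Mixture closure has a probabilistic meaning. If $\kappa$ and $\kappa'$ are the orders of magnitude in $\epsilon$ of $P$ and $P'$, then $\min(\kappa,\kappa'+t)$ is that of $P+\epsilon^tP'$. Every system of inequalities $\kappa(\nu)\ge\min_i(\kappa(\omega_i)+g_i)$, with integer gaps $g_i$ of either sign, is mixture-closed. Admissibility is preserved by minima and $\Omega$ is finite, so a mixture-closed scheme $\mathcal C$ has a least $\mathcal C$-admissible ranking whenever it has any.

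The cp-conditions form a two-world scheme that is both pairwise and mixture-closed.

Our lower bounds use the following database. Fix $k\ge2$ and $\delta\ge0$. Take atoms $p_0,\dots,p_k,q_1,\dots,q_k$. Let $\tau$ say that exactly one atom is true, and let $P=p_0\vee\dots\vee p_k$. The database $\Gamma_k$ consists of
$$d_0:\ \tau\wedge P\xrightarrow{\delta}\neg p_0,\qquad d_i:\ \tau\wedge(P\vee q_i)\xrightarrow{\delta}\neg p_i\quad(1\le i\le k).$$
Thus a class $P$ has $k+1$ subclasses, each of them atypical, and $d_0$ is more specific than the other defaults. We let an atom also denote the assignment in which it alone is true.

Table 1: Status of the defaults of $\Gamma_k$.

| Assignment | Verifies | Falsifies |
|---|---|---|
| $p_i$ $(0\le i\le k)$ | every $d_j$ with $j\ne i$ | $d_i$ |
| $q_i$ $(1\le i\le k)$ | $d_i$ | nothing |
| any other | nothing | nothing |

Let $\Gamma_k^m$ be the union of $m$ copies of $\Gamma_k$ on disjoint atoms. It is consistent: in each copy give $p_0$ rank $2\delta+2$, the other $p_i$ rank $\delta+1$ and all else rank 0, and add over the copies. Each $d_i$ is falsified only by $p_i$. After negating all atoms, its material counterpart is therefore equivalent to a Horn clause.

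Only the full list $q_1,\dots,q_k$ reveals that $d_0$ is the specific default. A $k$-tuple that contains $p_0$ has no room for this list. Both lower bounds exploit this.

**Theorem 1 (Pairwise Schemes)** *Let $k\ge2$, $\delta\ge0$, and let $\mathcal C$ be a pairwise $k$-world scheme. If $\Gamma_k^2$ has a least $\mathcal C$-admissible ranking, that ranking does not inherit.*

Every two-world scheme is pairwise. So six defaults defeat every two-world scheme, with no closure assumption at all.

**Theorem 2 (Mixture-Closed Schemes)** *Let $k\ge2$, $\delta\ge0$, and let $\mathcal C$ be a mixture-closed $k$-world scheme. If $\Gamma_k^{\delta+2}$ has a least $\mathcal C$-admissible ranking, that ranking does not inherit.*

For $\delta=0$ the two theorems concern the same database of $2k+2$ defaults. It is fixed before the scheme is chosen, so even a scheme designed for this one database fails.

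To see that the bounds are exact, we use the tolerance partition of Pearl [1990]. For a set or tuple $T$ of worlds, put
$$R_0(T)=\emptyset,\qquad R_{t+1}(T)=\bigcup\{V(\omega)\mid \omega\in T,\ F(\omega)\subseteq R_t(T)\}.$$
These sets increase with $t$ and with $T$. Let $z_T(d)$ be the least $t\le n$ with $d\in R_t(T)$, or $n+1$ if there is none. Then $z(d)=z_\Omega(d)$ is the layer of $d$ in the tolerance partition, counted from 1. Let $L=\max_d z(d)$.

**Definition 5 (Width)** *The **width** of a consistent database is the least size of a set $T$ of worlds with $R_t(T)=R_t(\Omega)$ for all $t<L$.*

The width is the number of worlds needed to exhibit the partition. It is at most $n-1$, since one world for each default outside the last layer suffices.

The database $\Gamma_k^m$ has width $k$. It has two layers, the second consisting of the copies of $d_0$. A world that falsifies nothing verifies at most one default of each copy, and the $k$ worlds $(q_i,\dots,q_i)$ cover the first layer.

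**Theorem 3 (Matching Upper Bound)** *For every $k\ge1$ there is a $(k+1)$-world scheme $\mathcal W_k$ that is pairwise, is mixture-closed and includes the cp-conditions. Every consistent database has a least $\mathcal W_k$-admissible ranking. This ranking inherits if the database has width at most $k$.*

For either class of schemes and any $k\ge2$, exactly $k+1$ worlds are thus needed to serve all consistent databases of width at most $k$. For all consistent databases of at most $n\ge6$ defaults, $\lfloor n/2\rfloor$ worlds are necessary and $n$ suffice.

## 4 Summation Admissibility

By Theorems 1 and 2, a scheme that serves all consistent databases must relate at least three ranks and cannot be mixture-closed. It can still be closed under minimization, which is all that Tan's construction needs.

**Definition 6 (Summation Scheme)** *For $S\subseteq\Delta$ let $g(S)=\sum_{d\in S}(\delta_d+1)$. The three-world scheme $\mathcal S$ requires*
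$$\kappa(\nu)\ \ge\ \kappa(\omega)+\kappa(\omega')+g\big(F(\nu)\setminus(F(\omega)\cup F(\omega'))\big)\tag{1}$$
*whenever $F(\omega)$ and $F(\omega')$ are disjoint subsets of $F(\nu)$.*

In words, a world that combines two disjoint sets of exceptions is at least as surprising as both together. The condition mentions neither priorities nor atoms. Even so, its least ranking respects every splitting of the following kind, a notion due to Heyninck et al. [2023].

**Definition 7 (Safe Splitting)** *Let the atoms be partitioned into $X,Y,U$. Let $\Delta=\Delta_1\cup\Delta_2$, with $\Delta_1$ over $X\cup U$ and $\Delta_2$ over $Y\cup U$. The splitting is **safe** if every assignment $u$ to $U$ has an extension $(x_u,u)$ that falsifies nothing in $\Delta_1$, and an extension $(y_u,u)$ that falsifies nothing in $\Delta_2$.*

**Theorem 4 (Summation)** *Let $\Delta$ be consistent.*

1. *$\mathcal S$-admissible rankings exist, are cp-admissible, and are closed under minimization. Hence there is a least one, $\hat\kappa_\Delta$.*
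2. *For every safe splitting,*
$$\hat\kappa_\Delta(x,y,u)=\hat\kappa_{\Delta_1}(x,u)+\hat\kappa_{\Delta_2}(y,u),$$
*where an empty part contributes 0.*
3. *$\hat\kappa_\Delta$ inherits on $\Delta$.*

Part 2 says more than inheritance. Let $\varphi,\psi$ be over $X$, let $\chi$ be satisfiable and over $Y$, and let $u$ be an assignment to $U$. Since $\hat\kappa_{\Delta_2}(\chi\wedge u)$ cancels from both sides of the comparison,
$$\varphi\wedge u\wedge\chi\models_{\hat\kappa_\Delta}\psi\iff\varphi\wedge u\models_{\hat\kappa_{\Delta_1}}\psi\iff\varphi\wedge u\models_{\hat\kappa_\Delta}\psi .$$
This is conditional syntax splitting.

Tan's motivating database $\{b\to f,\ p\to\neg f,\ p\to b,\ b\to w\}$ splits safely with $U=\{b\}$. Here $\hat\kappa$ charges $1,2,2,1$ for falsifying the respective defaults and adds the charges. The most believable penguin is $bp\bar fw$, so penguins have wings. By part 3, the doubled penguin database is handled correctly too.

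## 5 Related Work

The failure of inheritance in system $Z$ was noted by Pearl [1990] and is called the drowning problem by Benferhat et al. [1993]. Kern-Isberner, Beierle and Brewka [2020] introduced the syntax splitting postulates, and Definition 2 is a consequence of their independence postulate. Haldimann and Beierle [2022] proved these postulates for system W, and Heyninck et al. [2023] proved the conditional version for lexicographic inference and system W. That work tests particular systems. We know of no earlier lower bound that covers all extensions of $Z^+$ by local conditions.

Boutilier's system [1992], the lexicographic closure [Lehmann, 1995] and system W also compare two worlds at a time. They avoid Theorem 1 because they first compute priorities from the whole database. Indeed, if the rows of a table carried the numbers $z(d)$, Lemma 2 would give a two-world scheme whose least ranking inherits. Tan's system leaves priorities to admissibility. Our lower bounds show that pairwise or mixture-closed conditions on boundedly many worlds cannot always carry them from there into exceptional contexts.

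Adding penalties for falsified defaults is an old idea. It underlies the maximum entropy system [Goldszmidt et al., 1993], Weydert's ranking constructions [2003] and c-representations [Kern-Isberner, 2001]. The last are the closest precedent for (1). They are characterized by equalities between ranks that depend on which defaults the worlds verify and falsify, but a database may have several minimal c-representations. Using only an inequality keeps closure under minimization, and the equality in Theorem 4 then follows from minimality. The steep weights in the appendix are the standard ones from this literature and from the lexicographic closure.

Mixture closure is a form of tropical convexity [Develin and Sturmfels, 2004]. Convexity is known to conflict with independence for sets of probability distributions [Cozman, 2012], and Theorem 2 exhibits a related conflict for rankings. The database $\Gamma_k$ is a variant of Kyburg's lottery [1961], and the argument about $k$-tuples is a pigeonhole argument of the kind familiar from finite model theory.

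## 6 Conclusion

We have located the limit of Tan's method. Among conditions that see only statuses and strengths, no two-world scheme has a least ranking that always inherits, while one three-world inequality does. If conditions are pairwise or mixture-closed, as his are, then databases of width $k\ge2$ require exactly $k+1$ worlds in the worst case. In terms of the number $n$ of defaults, our bounds $\lfloor n/2\rfloor$ and $n$ leave a factor of two open. We make no claim that $\hat\kappa$ can be computed efficiently.

## A Proofs

**Lemma 1 (Witnesses [Pearl, 1990])** *If $\Delta$ is consistent, then $z(d)\le n$ for all $d$. Hence each $d$ has a **witness**: a world that verifies $d$ and falsifies only defaults $e$ with $z(e)<z(d)$.*

**Proof:** The sets $R_t(\Omega)$ have a constant value $R$ from $t=n$ on. Suppose $R\ne\Delta$, and fix an admissible ranking. Take a lowest world among those that verify a default outside $R$. It falsifies some $e\notin R$, since otherwise $R$ would grow. Admissibility gives a lower world that verifies $e$, a contradiction. □

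Let $B=n+1+\max_d\delta_d$. Call $\eta:\Delta\to\mathbb N$ *steep* if $\eta(d)\ge B$ for all $d$, and $\eta(d)\ge B\,\eta(e)$ whenever $z(e)<z(d)$. An example is $\eta(d)=B^{z(d)}$. For any $\eta$, put $\kappa_\eta(\omega)=\sum_{d\in F(\omega)}\eta(d)$.

**Lemma 2 (Steep Weights)** *If $\Delta$ is consistent, the pointwise maximum of a nonempty finite family of functions $\kappa_\eta$ with steep $\eta$ is a cp-admissible ranking that inherits.*

**Proof:** A witness of a default in layer 1 falsifies nothing, so the maximum takes the value 0.

Let $X,Y$ be as in Definition 2. Let $d$ be a default over $X$, with witness $(x^*,y^*)$. For steep $\eta$,
$$\kappa_\eta(x^*,y^*)+\delta_d\le(n+\delta_d)\,\eta(d)/B<\eta(d).$$
Let $(x,y)$ falsify $d$. The world $(x^*,y)$ verifies $d$ and falsifies the same defaults over $Y$ as $(x,y)$. The defaults over $X$ that it falsifies are also falsified by the witness. Hence
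$$\kappa_\eta(x,y)>\kappa_\eta(x^*,y)+\delta_d .$$
This holds for all steep $\eta$, so it holds for the maximum. Taking $(x,y)$ lowest among the models of $\chi$ that falsify $d$ gives inheritance. (If there is no such model, the conclusion is immediate.) Taking $Y=\emptyset$ gives admissibility.

Finally, each $\kappa_\eta$ satisfies the cp-conditions because $\eta(d)>\delta_d$, and these inequalities also pass to the maximum. □

We write worlds of $\Gamma_k^m$ as $(x_1,\dots,x_m)$, with one coordinate for each copy.

**Lemma 3 (Symmetry)** *Let $\kappa$ be the least $\mathcal C$-admissible ranking of $\Gamma_k^m$, for any scheme $\mathcal C$. Then $\kappa$ is unchanged by permuting the coordinates of a world, and by replacing a coordinate $p_i$ with $p_{i'}$, where $i,i'\ge1$.*

**Proof:** Let $\pi$ be a bijection of the worlds that either permutes coordinates, or exchanges $p_i$ with $p_{i'}$ and $q_i$ with $q_{i'}$ in one coordinate. By Table 1, $\pi$ preserves statuses up to a fixed permutation of the defaults. So $\kappa\circ\pi$ is $\mathcal C$-admissible, and $\kappa\le\kappa\circ\pi$. The two functions have the same sum over $\Omega$, so they are equal. □

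**Lemma 4 (Exchange)** *Let $i\ge1$, and suppose no world of a tuple has $q_i$ in coordinate $j$. Exchanging the assignments $p_0$ and $p_i$ in coordinate $j$ throughout the tuple leaves its table unchanged.*

**Proof:** In every assignment other than $p_0,p_i,q_i$, the defaults $d_0$ and $d_i$ have the same status. Their statuses are (F, V) in $p_0$ and (V, F) in $p_i$, and both assignments verify the other defaults of the copy. So the exchange only swaps two rows. □

**Theorem 1 (Pairwise Schemes)** *For a pairwise $k$-world scheme $\mathcal C$, a least $\mathcal C$-admissible ranking $\kappa$ of $\Gamma_k^2$ does not inherit.*

**Proof:** By Lemma 3, all worlds $(p_i,p_0)$ and $(p_0,p_i)$ with $i\ge1$ have the same rank $r$. Let $\nu=(p_0,p_0)$, and suppose that $\kappa$ inherits. Apply Definition 2 to $d_0$ in the first copy, with $\chi$ describing the assignment $p_0$ in the second. This gives $\kappa(\nu)>r$.

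Let $\kappa'$ agree with $\kappa$ except that $\kappa'(\nu)=r$. We show that $\kappa'$ is $\mathcal C$-admissible, which contradicts the choice of $\kappa$.

The world $\nu$ falsifies only the two copies of $d_0$, and each of them is already falsified by a world of rank $r$. So for every default the least rank of a falsifying world is unchanged, while the least rank of a verifying world has not increased. Thus $\kappa'$ is an admissible ranking.

Now take a $k$-tuple. Only the ranks of its first two worlds are constrained, so we may assume that one of them is $\nu$. Call the other $\mu=(x,y)$. The two coordinates play symmetric roles, so we may also assume that either $\mu=\nu$ or $y\ne p_0$.

Choose $i\in\{1,\dots,k\}$ so that $y\ne p_i$ and no world of the tuple has second coordinate $q_i$. This is possible because $\nu$ excludes no index, and each of the other $k-1$ entries excludes at most one. Exchange $p_0$ and $p_i$ in the second coordinate. This sends $\nu$ to $(p_0,p_i)$, whose $\kappa$-rank is $r$, and it fixes $\mu$ unless $\mu=\nu$.

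The first two $\kappa$-ranks of the new tuple are therefore the first two $\kappa'$-ranks of the old one. By Lemma 4 the tuples have the same table. So these ranks are allowed, and $\kappa'$ satisfies $\mathcal C$. □

**Theorem 2 (Mixture-Closed Schemes)** *For a mixture-closed $k$-world scheme $\mathcal C$, a least $\mathcal C$-admissible ranking $\kappa$ of $\Gamma_k^{\delta+2}$ does not inherit.*

**Proof:** Suppose that $\kappa$ inherits. Apply Definition 2 to $d_0$ in one copy, with $\chi$ describing all the other coordinates. Together with Lemma 3, this gives:

$(*)$ Replacing a coordinate $p_0$ by any $p_i$ with $i\ge1$ lowers $\kappa$ by at least 1.

Let $\rho(\omega)$ be $\omega$ with every coordinate $p_0$ replaced by $p_1$. Put $\lambda=\kappa\circ\rho$, so that $\lambda\le\kappa$.

We first show that $\lambda$ satisfies $\mathcal C$. Take a $k$-tuple, and let $J$ be the set of coordinates in which one of its worlds has $p_0$. For $j\in J$, at most $k-1$ of $q_1,\dots,q_k$ occur in coordinate $j$. Choose $i_j$ so that $q_{i_j}$ does not occur there. For $I\subseteq J$, let $\pi_I$ exchange $p_0$ and $p_{i_j}$ in each coordinate $j\in I$.

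By Lemma 4, the images of the tuple under all the $\pi_I$ have the same table as the tuple. Their $\kappa$-rank vectors thus lie in one allowed set. By mixture closure with $t=0$, so does the coordinatewise minimum of these vectors.

For a world $\omega$ of the tuple,
$$\kappa(\pi_I\omega)\ge\lambda(\pi_I\omega)=\lambda(\omega),$$
where the equality follows from Lemma 3. The inequality is tight when $I$ is the set of coordinates in which $\omega$ has $p_0$. So the minimum is the $\lambda$-rank vector of the tuple, and $\lambda$ satisfies $\mathcal C$.

By mixture closure, $\kappa'=\min(\kappa,\lambda+\delta+1)$ satisfies $\mathcal C$. It is a ranking, since $0\le\kappa'\le\kappa$. To see that it is admissible, let $\omega$ falsify a default $\varphi\xrightarrow{\delta}\psi$ of copy $j$. Coordinate $j$ of $\rho(\omega)$ is one of the $p_i$, so $\rho(\omega)\models\varphi$. Since $\kappa$ is admissible,
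$$\lambda(\omega)\ge\kappa(\varphi)=\kappa(\varphi\wedge\psi)\qquad\text{and}\qquad\kappa(\omega)>\kappa(\varphi\wedge\psi)+\delta .$$
Hence $\kappa'(\omega)>\kappa(\varphi\wedge\psi)+\delta\ge\kappa'(\varphi\wedge\psi)+\delta$.

As $\kappa$ is least, $\kappa\le\kappa'$. In particular,
$$\kappa(p_0,\dots,p_0)\le\kappa(p_1,\dots,p_1)+\delta+1 .$$
But applying $(*)$ to each of the $\delta+2$ coordinates shows that the first of these ranks exceeds the second by at least $\delta+2$. This is a contradiction. □

**Theorem 3 (Matching Upper Bound)** *There is a pairwise, mixture-closed $(k+1)$-world scheme $\mathcal W_k$, including the cp-conditions, whose least admissible ranking exists for every consistent database and inherits when the width is at most $k$.*

**Proof:** Call $T=(\omega_1,\dots,\omega_k)$ *eligible* if $F(\omega_1)=\emptyset$. Put
$$\Phi(T)=\sum_{t=1}^n|R_t(T)|\,(n+1)^{n-t},\qquad \eta_T(d)=B^{(n+1)\Phi(T)+z_T(d)} .$$
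On a tuple $(\nu,\omega_1,\dots,\omega_k)$, the scheme $\mathcal W_k$ imposes any cp-condition between $\nu$ and $\omega_1$. If $T$ is eligible, it also imposes
$$\kappa(\nu)\ge\kappa(\omega_1)+\kappa_{\eta_T}(\nu).\tag{2}$$
Eligibility and the gap in (2) are determined by the table. So $\mathcal W_k$ is a pairwise, mixture-closed scheme.

Let $\Delta$ be consistent. A sufficiently large multiple $\eta$ of $B^{z(\cdot)}$ is steep and exceeds every $\eta_T$. Then $\kappa_\eta$ satisfies (2), and it is cp-admissible by Lemma 2. Hence a least $\mathcal W_k$-admissible ranking exists.

Now let the width be at most $k$. Some eligible $T$ satisfies
$$R_t(T)=R_t(\Omega)\quad\text{for all }t<L.\tag{3}$$
If $L=1$, any eligible tuple does, and one exists by Lemma 1. If $L>1$, the set in Definition 5 contains a world that falsifies nothing. List that world first and pad with repetitions.

The number $\Phi(T)$ orders the sequences $(|R_1(T)|,\dots,|R_n(T)|)$ lexicographically, and $R_t(T)\subseteq R_t(\Omega)$ always holds. So every $T$ that maximizes $\Phi$ among eligible tuples satisfies (3). For such a $T$ we have $z_T(d)=z(d)$ if $z(d)<L$, and $z_T(d)\ge L$ otherwise. Thus $\eta_T$ is steep. If $T'$ is eligible and $\Phi(T')<\Phi(T)$, then $\eta_{T'}<\eta_T$, because all values of $z_T$ and $z_{T'}$ lie between 1 and $n+1$.

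It follows that
$$\kappa^*=\max_{T\text{ eligible}}\kappa_{\eta_T}$$
is a maximum over steep weights only. By Lemma 2 it is cp-admissible and inherits. It satisfies (2), because it vanishes on worlds that falsify nothing. Every ranking that satisfies (2) is at least $\kappa^*$. So $\kappa^*$ is the least $\mathcal W_k$-admissible ranking. □

**Theorem 4 (Summation)** *For consistent $\Delta$, the $\mathcal S$-admissible rankings are cp-admissible, are closed under minimization, and have a least element. This element is additive over safe splittings and inherits.*

**Proof:** *Part 1.* For steep $\eta$, the ranking $\kappa_\eta$ is admissible by Lemma 2. It satisfies (1) because $\eta(d)\ge\delta_d+1$.

In an admissible ranking, a world of rank 0 falsifies nothing. Taking such a world as $\omega'$ in (1) gives every cp-condition, since $g(S)>\max_{d\in S}\delta_d$.

Let $\kappa$ be the minimum of two $\mathcal S$-admissible rankings. Given an instance of (1), apply it to whichever of the two is smaller at $\nu$. Its right side is at least the right side for $\kappa$, so $\kappa$ satisfies (1). The same argument applies to the admissibility inequalities. Since $\Omega$ is finite, a least $\mathcal S$-admissible ranking exists.

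*Part 2.* Taking $\omega=\omega'=\nu$ in (1) shows that a world that falsifies nothing has rank 0.

A default in $\Delta_1\cap\Delta_2$ is over $U$, so by safety it is never falsified. Thus $F(x,y,u)$ is the disjoint union of the sets $F_1(x,u)$ and $F_2(y,u)$ falsified in the two parts. Each part is consistent, as one sees by minimizing an admissible ranking of $\Delta$ over the unused atoms. Write $\kappa_i=\hat\kappa_{\Delta_i}$, and put
$$\sigma(x,y,u)=\kappa_1(x,u)+\kappa_2(y,u).$$

Each instance of (1) for $\sigma$ is the sum of an instance for $\kappa_1$ and an instance for $\kappa_2$. Since $\kappa_2(y_u,u)=0$, we have $\min_y\sigma(x,y,u)=\kappa_1(x,u)$. So $\sigma$ is a ranking that is admissible for $\Delta_1$, and symmetrically for $\Delta_2$. Hence $\hat\kappa_\Delta\le\sigma$.

Conversely, put $\lambda_1(x,u)=\hat\kappa_\Delta(x,y_u,u)$ and $\lambda_2(y,u)=\hat\kappa_\Delta(x_u,y,u)$. The two worlds used here falsify exactly $F_1(x,u)$ and $F_2(y,u)$. So each $\lambda_i$ satisfies (1) for $\Delta_i$, and (1) for $\Delta$ gives
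$$\hat\kappa_\Delta(x,y,u)\ge\lambda_1(x,u)+\lambda_2(y,u).\tag{4}$$
In particular $\lambda_1(x,u)=\min_y\hat\kappa_\Delta(x,y,u)$, so $\lambda_1$ is a ranking that is admissible for $\Delta_1$. Therefore $\lambda_1\ge\kappa_1$, and likewise $\lambda_2\ge\kappa_2$. By (4), $\hat\kappa_\Delta\ge\sigma$.

*Part 3.* A partition as in Definition 2 gives a splitting with $U=\emptyset$. It is safe because some world falsifies nothing. By part 2, $\hat\kappa_\Delta(\alpha\wedge\chi)=\kappa_1(\alpha)+\kappa_2(\chi)$ for every $\alpha$ over $X$. Since $\kappa_2(\chi)$ is finite, inheritance follows from the admissibility of $\kappa_1$. □
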